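\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sH}{\mathsf H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
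\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Finding Fixed Points Beyond the de Almeida--Thouless Line by Approximate Message Passing\\ and Applications to Random Networks and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by the de Almeida--Thouless (AT) criterion for the convergence of approximate message passing (AMP) with non-separable functions [\c{C}akmak, Lu and Opper, 2024], we ask whether the fixed-point equations can still be solved when the criterion fails. We prove that they can. For Gaussian couplings between $N$ nodes and every bounded continuous nonlinearity, a cascade of stable AMP dynamics solves all $N$ equations to any fixed accuracy in time linear in the size of the input. No stability, monotonicity or gradient structure is assumed. In contrast, beyond the AT line, a method that only evaluates the fixed-point map of a random network needs order $N$ evaluations. As applications, we compute approximate equilibria of recurrent networks in their chaotic phase and approximate Nash equilibria of random polymatrix games.
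\end{abstract}

\section{Introduction}
Large systems of nonlinear equations coupled through a random matrix occur throughout high-dimensional statistics, statistical physics, neuroscience and game theory \cite{BM,Bolt,SCS,OD,GBB}. Their solutions are estimators, mean-field magnetizations, stationary states of networks, or Nash equilibria. In many of these models Brouwer's theorem shows at once that a solution exists. The difficulty is to find one.

The standard tool is approximate message passing (AMP) \cite{BM}, whose convergence is governed by the \emph{de Almeida--Thouless} (AT) criterion \cite{AT,Bolt}. \c{C}akmak, Lu and Opper \cite{CLO} extended this criterion to nodes with $K$ components and a non-separable function $f:\RR^K\to\RR^K$. It asks that the spectral radius $\rho_{\rm AT}$ of $\alpha\E[f'\otimes f']$ be less than one, where $\alpha$ is the aspect ratio of the matrix. They verified it for strongly convex problems and pointed to non-convex problems, where it may fail. For scalar non-convex estimation, the stable regime has since been analyzed in \cite{VDGK}. The theorem of \cite{CLO} does not require $f$ to be a gradient, and for $K\ge2$ a typical $f$ is not one. This raises a question. When there is no energy to decrease, is the AT line a barrier for the problem, or only for that algorithm?

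Gradient systems and monotone systems can be solved approximately by classical methods. For other systems, the AMP analyses that we know of stay in the stable regime \cite{CLO,GHN}. Beyond it, the natural dynamics is chaotic \cite{SCS,OD,GBB}. The solutions there have been counted \cite{WT,FK,Count} and searched for numerically \cite{Stub,Count}, but to our knowledge no polynomial-time algorithm was known to find even approximate ones. In the worst case the task is PPAD-complete at constant accuracy, already for polymatrix games of degree three \cite{Rub}.

The closest algorithms are the incremental methods for spin glasses \cite{Subag,Mont,AMS}, which build their output from many small orthogonal steps. Their reach is described by a stochastic control problem (see \cite{MZ,HSS} for recent results), and whether they attain their target depends on the model. A related method solves random polynomial systems with slightly fewer equations than unknowns \cite{MS}.

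Our main contribution is to show that for Brouwer-type equations an incremental method \emph{always} succeeds (Theorem~\ref{Th1}). Its number of matrix-vector products depends neither on $N$ nor on the nonlinearity. Each node performs a random walk along planes of its choice. Morse theory shows that the walk can be steered onto the solution set of the node's own equation if the planes have the dimension of that set. For the same dimension, a trace identity shows that a stable linear AMP can coordinate the steps of all nodes. We also prove that the AT line is a true barrier for methods that only evaluate the fixed-point map (Theorem~\ref{Th2}).

Several ingredients are borrowed. The orthogonal increments come from \cite{Subag,Mont} and the stationary initialization from \cite{Bolt,CLO}. The linear steps use Girko's Hermitization \cite{Girko} and the matrix Dyson equation \cite{HRS}. The walk is a discrete form of the stochastic representation of mean curvature flow by Soner and Touzi \cite{ST}, although we use no result on that flow.

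\subsubsection*{Organization}
Section~\ref{Sec2} gives the algorithm and its analysis. Section~\ref{Sec3} applies it to the equations of \cite{CLO}, to recurrent networks and to games. Section~\ref{Sec4} concludes. The appendices contain the remaining proofs.

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$. The integers $K,p,r$ stay fixed as $N\to\infty$, and $C$ denotes constants that depend only on them. ``W.h.p.'' means with probability tending to one. Bold lower case letters denote matrices with a growing number of rows and a fixed number of columns, and $x^{[i]}$ is the $i$th row of $\m x$. Vectors of fixed dimension are row vectors, with Euclidean norm $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and $\|A\|_{L^k}=(\E|A|^k)^{1/k}$. Inequalities between symmetric matrices refer to the positive semi-definite order, and $\cI$ is the identity.

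A vector $z\in\RR^{K+p}$ is split into $[z]_1\in\RR^K$ and $[z]_2\in\RR^p$. The corresponding blocks of a square matrix $\cM$ are $[\cM]_{11},[\cM]_{12},[\cM]_{21},[\cM]_{22}$. We set
\[
\cM^+=\diag([\cM]_{11},-[\cM]_{22}),\qquad \cP=\diag(0,\cI_p).
\]

\section{Solving Random Fixed-Point Equations}\label{Sec2}
Let $\m J_1,\dots,\m J_r\in\RR^{N\times N}$ be independent, with i.i.d.\ $\mathcal N(0,1/N)$ entries. Fix $K\times p$ matrices $\cC_a,\cC_a'$, normalized by $\sum_a(\|\cC_a\|_2+\|\cC_a'\|_2)\le1$. For $\m x\in\RR^{N\times K}$ let
\begin{equation}
\sJ(\m x)=\sum_{a\le r}\big(\m J_a\m x\,\cC_a+\m J_a^\top\m x\,\cC_a'\big)\in\RR^{N\times p}.
\end{equation}
This allows couplings with any degree of symmetry. Given a label $y_i$ for each node, we consider the equations
\begin{equation}\label{fp}
x^{[i]}=F\big(x^{[i]},\sJ(\m x)^{[i]};y_i\big),\qquad i\in[N].
\end{equation}

\begin{assumption}\label{ass}
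The labels lie in a finite set and are independent of the matrices. Their empirical distribution converges to a law $\pi$. For each label $y$, one of the following holds:
\begin{enumerate}
\item[(a)] $F(\cdot,\cdot\,;y):\RR^K\times\RR^p\to\RR^K$ is continuous and $|F|\le1$;
\item[(b)] $F(x,h;y)=h\mathcal V_y$ with $\|\mathcal V_y\|_2\le1/4$.
\end{enumerate}
\end{assumption}

Type (a) is the case of interest. Type (b) is included to cover the linear update in \cite{CLO}. W.h.p.\ all $\|\m J_a\|_2\le3$ \cite{DS}, so that
\begin{equation}\label{norm}
\|\sJ(\m x)\|_{\rm F}\le3\|\m x\|_{\rm F}\quad\text{for all }\m x.
\end{equation}
The right side of \eqref{fp} then maps the ball of radius $4\sqrt N$ into itself, and Brouwer's theorem gives a solution.

A \emph{local operation} is the drawing of a Gaussian number, or the evaluation of a Borel function of a fixed number of variables. These functions may depend on $F,\pi,\cC_a,\cC'_a$ and the accuracy, but not on $N$ or the random matrices.

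\begin{theorem}\label{Th1}
There is an absolute constant $c$ with the following property. Under Assumption~\ref{ass}, for every $\epsilon\in(0,1]$ there is a randomized algorithm that w.h.p.\ returns $\m x,\m h$ with
\begin{equation}\label{goal}
x^{[i]}=F(x^{[i]},h^{[i]};y_i)\quad\text{and}\quad|h^{[i]}-\sJ(\m x)^{[i]}|\le\epsilon\qquad\text{for all }i\in[N].
\end{equation}
It uses at most $C\epsilon^{-c}N^2$ arithmetic operations and $C\epsilon^{-c}N$ local operations.
\end{theorem}

The theorem bounds the error in every equation. It does not assert that $\m x$ is close to an exact solution. The proof gives $c=390$, which we have not tried to improve.

\subsection{Steering a Single Node}
We write $w=(x,h)\in\RR^{K+p}$ and introduce the closed sets
\[
\Sigma_y=\{(x,h):x=F(x,h;y)\}.
\]
For every $h$ there is an $x$ with $(x,h)\in\Sigma_y$, by Brouwer's theorem in type (a). Let $\mathbb G$ be the compact set of orthogonal projections of rank $p$ in $\RR^{K+p}$.

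\begin{definition}[Value Functions]\label{DefV}
Let $y$ be of type (a), let $\cL_1,\dots,\cL_T$ be invertible matrices of size $K+p$, and let $G\sim\mathcal N(0,\cI)$. Starting from $v_T(w)=\dist(w,\Sigma_y)$, set
\begin{equation}
q_t(w,\Pi)=\E\,v_t\big(w+T^{-1/2}G\,\Pi\cL_t\big),\qquad v_{t-1}(w)=\min_{\Pi\in\mathbb G}q_t(w,\Pi).
\end{equation}
\end{definition}

By induction and Jensen's inequality, each $v_t$ is $1$-Lipschitz and
\begin{equation}\label{coer}
v_t(x,h)\ge|x|-1.
\end{equation}
The walk in Definition~\ref{DefV} cannot drift or stop. It only chooses the plane of its next step. The following lemma, which is the geometric core of the proof, says that it can nevertheless end near $\Sigma_y$.

\begin{lemma}[Steering]\label{steer}
There is $C_0=C_0(K,p)$ such that, if all $\|\cL_t\|_2\le\Lambda$, then for every $\cK\in\RR^{K\times p}$
\[
\min_x v_0(x,x\cK)\le C_0\Lambda T^{-1/6}.
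\]
\end{lemma}
\begin{proof}
See Appendix~\ref{AppSteer}.
\end{proof}

\subsection{The State Evolution}
We attach a multiplier $\m u\in\RR^{N\times p}$ to the constraint $\m h=\sJ(\m x)$. For $\m z=(\m x,\m u)$ let
\begin{equation}
\sH(\m z)=\sum_a\big(\m J_a\m z\,\cE_a+\m J_a^\top\m z\,\cE_a^\top\big),\qquad
\cE_a=\begin{pmatrix}0&\cC_a\\ (\cC_a')^\top&0\end{pmatrix},
\end{equation}
so that $[\sH(\m z)]_2=\sJ(\m x)$. The covariances and the Onsager terms of $\sH$ are both given by the linear map
\[
\cS(\cM)=\sum_a\big(\cE_a^\top\cM\cE_a+\cE_a\cM\cE_a^\top\big).
\]
This map preserves the matrix order, is self-adjoint for the trace inner product, and satisfies $\|\cS(\cM)\|_2\le2\|\cM\|_2$. It also exchanges the diagonal blocks: $[\cS(\cM)]_{11}$ depends only on $[\cM]_{22}$, and $[\cS(\cM)]_{22}$ only on $[\cM]_{11}$. The off-diagonal blocks of $\cS(\cM)$ depend only on those of $\cM$.

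Fix $\eta\in(0,1]$ and put $\Lambda=7\eta^{-3/2}$. Take $T$ so large that $\delta:=C_0\Lambda T^{-1/6}\le1$. The \emph{order parameters} are symmetric matrices $\cR$ of size $K$ and $\cM_1,\dots,\cM_T$ of size $K+p$, in the compact convex set given by
\begin{equation}\label{set}
\cR\ge0,\quad\tr\cR\le4,\qquad\|\cM_t\|_2\le1/\eta,\quad[\cM_t]_{11}\ge0,\quad[\cM_t]_{22}\le0.
\end{equation}
From them we form
\begin{gather}
\cB=\eta\cI+\cS(\diag(\cR,0)),\qquad \cD_t=\cS(\cM_t^+)+\cB,\qquad \cK_t=[\cS(\cM_t)]_{12},\qquad\bar\cK=\frac1T\sum_t\cK_t,\label{BD}\\
\cL_t=\begin{pmatrix}[\cD_t]_{11}^{-1/2}&[\cD_t]_{11}^{-1/2}\cK_t\\0&[\cD_t]_{22}^{1/2}\end{pmatrix}.
\end{gather}
The matrices $\cB$ and $\cD_t$ are block diagonal, and
\begin{equation}\label{bounds}
[\cB]_{11}=\eta\cI,\qquad\eta\cI\le\cB\le9\,\cI,\qquad\eta\cI\le\cD_t\le(11/\eta)\,\cI,\qquad\|\cL_t\|_2\le\Lambda.
\end{equation}

\begin{definition}[State Evolution]\label{SE}
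Let $Y\sim\pi$ and
\[
W_0=(X_0,X_0\bar\cK),\qquad W_t=W_{t-1}+T^{-1/2}G_t\Pi_t\cL_t,
\]
where $G_t\sim\mathcal N(0,\cI)$ is independent of $\Pi_t$ and of the past. The start $X_0$ and the projections $\Pi_t\in\mathbb G$ are chosen as follows.
\begin{enumerate}
\item[(a)] If $Y$ is of type (a), we use the value functions of the label $Y$. The density of $X_0$ on $\{|x|\le2\}$ is proportional to $(2\delta-v_0(x,x\bar\cK))_+$. Given the past, the density of $\Pi_t$ with respect to the invariant measure on $\mathbb G$ is proportional to
$\big(\delta/T+v_{t-1}(W_{t-1})-q_t(W_{t-1},\Pi)\big)_+$.
\item[(b)] If $Y$ is of type (b), then $X_0=0$ and $\Pi_t$ projects onto the $p$-dimensional subspace $\Sigma_Y\cL_t^{-1}$.
\end{enumerate}
For $t\in[T]$ we further set
\begin{equation}
\Xi_t=T^{-1/2}G_t\cD_t^{1/2},\qquad\Phi_t=\cD_t^{-1/2}(\Pi_t-\cP)\cD_t^{-1/2},\qquad Z_t=(X_t,U_t)=\Xi_t\Phi_t .
\end{equation}
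\end{definition}

By Lemma~\ref{steer} and \eqref{coer}, there is $x$ with $|x|\le2$ and $v_0(x,x\bar\cK)\le\delta$. So the densities are well defined. In type (a), $v_0(W_0)\le2\delta$ and each step raises $\E v_t(W_t)$ by at most $\delta/T$. In type (b) the walk stays in $\Sigma_Y$. Hence, for all order parameters,
\begin{equation}\label{near}
\E\dist(W_T,\Sigma_Y)\le3\delta.
\end{equation}

We will need a second expression for the increments. With $g=T^{-1/2}G_t\Pi_t$, the definitions give
\[
X_t=[g]_1[\cD_t]_{11}^{-1/2},\qquad[\Xi_t]_2+U_t[\cD_t]_{22}=[g]_2[\cD_t]_{22}^{1/2}.
\]
Since $[\cS(\cM_t)]_{22}=[\cD_t]_{22}-[\cB]_{22}$, it follows that
\begin{equation}\label{incr}
W_t-W_{t-1}=\Big(X_t,\ [\Xi_t+Z_t\cS(\cM_t)]_2+U_t[\cB]_{22}\Big).
\end{equation}

\begin{lemma}\label{exist}
There are order parameters in the set \eqref{set} such that
\begin{equation}\label{self}
\cR=\E[X_0^\top X_0]\quad\text{and}\quad\cM_t=\E[\Phi_t]\quad\text{for all }t\in[T].
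\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppExist}.
\end{proof}

From now on we fix such order parameters. For the linear function $\xi\mapsto\xi\Phi_t$, the counterpart of the AT operator of \cite{CLO} is the order-preserving map
\[
\cT_t(\Delta)=\cS\big(\E[\Phi_t\Delta\Phi_t]\big).
\]

\begin{proposition}[The AT Stability of Every Stage]\label{stab}
For each $t\in[T]$,
\begin{align}
\E[\Phi_t\cD_t\Phi_t]&=\cM_t^+,\label{ward}\\
\cT_t(\cD_t)&\le(1-\eta^2/11)\,\cD_t,\label{contr}\\
-\tr\big([\cM_t]_{22}[\cB]_{22}\big)&=\eta\tr[\cM_t]_{11}.\label{trace}
\end{align}
\end{proposition}
\begin{proof}
We drop the index $t$. As $\Pi$ and $\cP$ are projections,
\[
(\Pi-\cP)^2=\Pi-\Pi\cP-\cP\Pi+\cP=\diag([\Pi]_{11},\cI-[\Pi]_{22})=(\Pi-\cP)^+ .
\]
Since $\cD$ is block diagonal, $\Phi\cD\Phi=\Phi^+$, and \eqref{ward} follows from \eqref{self}. Therefore $\cT(\cD)=\cD-\cB\le\cD-\eta\cI$, which gives \eqref{contr} by \eqref{bounds}.

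The projections $\Pi$ and $\cP$ have the same rank, so $\tr(\Phi\cD)=\tr(\Pi-\cP)=0$. Taking expectations,
\[
\tr(\cM\cS(\cM^+))+\tr(\cM\cB)=0 .
\]
Let $\cM'=\diag([\cM]_{11},0)$ and $\cM''=\diag(0,[\cM]_{22})$. Because $\cS$ exchanges the diagonal blocks, the first trace equals $\tr(\cM''\cS(\cM'))-\tr(\cM'\cS(\cM''))$. This vanishes by self-adjointness. Thus $\tr(\cM\cB)=0$, which is \eqref{trace}.
\end{proof}

\subsection{The Dynamics}
Each node $i$ draws $x_0^{[i]}$ from the law of $X_0$ given $Y=y_i$. We set $\m w_0=(\m x_0,\m x_0\bar\cK)$ and $\m z_0=(\m x_0,\m0)$. We also draw noise matrices $\m\nu_1,\dots,\m\nu_T$ whose rows are i.i.d.\ copies of a centered Gaussian family $(\nu_t)$ with
\begin{equation}\label{noise}
\E[\nu_t^\top\nu_{t'}]=\mathbf 1_{t=t'}\frac{\cB}{T}-\frac{\cB-\eta\cI}{T^2}.
\end{equation}
To construct it, take $T$ independent $\mathcal N(0,(\cB-\eta\cI)/T)$ vectors, subtract their average from each, and add independent $\mathcal N(0,\eta\cI/T)$ vectors. The noise splits the Gaussian field of $\m x_0$ into $T$ independent parts, one for each stage. Its sum over $t$ has covariance $\eta\cI$ only.

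In stage $t=1,\dots,T$, each node draws its projection $\Pi_t^{[i]}$ from $w_{t-1}^{[i]}$ and $y_i$ by the rule of Definition~\ref{SE}. This determines $\Phi_t^{[i]}$. Below, $\Pi_t$ and $\Phi_t$ act on each row by the matrix of that node. We draw $\m\xi_t^{(0)}$ with fresh i.i.d.\ $\mathcal N(0,\cD_t/T)$ rows, put $\m z_t^{(-1)}=\m0$, and run the linear AMP dynamics
\begin{subequations}\label{amp}
\begin{align}
\m z_t^{(s)}&=\m\xi_t^{(s)}\Phi_t+\m z_0/T,\\
\m\xi_t^{(s+1)}&=\sH(\m z_t^{(s)})-\m z_t^{(s-1)}\cS(\cM_t)+\m\nu_t\label{amp2}
\end{align}
\end{subequations}
for $s=0,\dots,\tau$. The stage ends with
\begin{equation}\label{update}
\m w_t=\m w_{t-1}+\m\xi_t^{(\tau)}\cD_t^{-1/2}\Pi_t\cL_t .
\end{equation}
The draws of $x_0^{[i]}$ and $\Pi_t^{[i]}$ are realized as Borel functions of their conditioning variables and of independent Gaussian \emph{seeds}.

\begin{proposition}[Decoupling Principle]\label{dec}
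Let the labels be i.i.d.\ with law $\pi$. The rows of all matrices above have joint limiting random vectors, in the sense that averages of polynomially bounded Borel functions converge almost surely. The limits $\Xi_t^{(s)}$ of $\m\xi_t^{(s)}$ have the following properties.
\begin{enumerate}
\item[(i)] They are jointly Gaussian, centered, and independent of the label and the seeds. Different stages are independent, and $\Cov(\Xi_t^{(s)})=\cD_t/T$.
\item[(ii)] $\Cov(\Xi_t^{(s+1)}-\Xi_t^{(s)})=\frac2T\,\cT_t^{\,s}(\cD_t)$.
\end{enumerate}
In particular, the limit of $(\m w_t)$ is the process of Definition~\ref{SE} with $\Xi_t=\Xi_t^{(\tau)}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{AppDec}.
\end{proof}

The last part of the algorithm turns a small average error into a small error at every node.

\begin{lemma}\label{round}
There is $C_1=C_1(K,p,r)$ such that w.h.p.\ the following holds. Given any $\m x,\m h$ with $(x^{[i]},h^{[i]})\in\Sigma_{y_i}$ for all $i$ and $\|\m h-\sJ(\m x)\|_{\rm F}\le\epsilon^5\sqrt N/C_1$, one can reach \eqref{goal} with $CN^2$ arithmetic operations and $CN$ local operations.
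\end{lemma}
\begin{proof}
See Appendix~\ref{AppRound}.
\end{proof}

\subsection{The Proof of Theorem~\ref{Th1}}
Suppose first that the labels are i.i.d. Write $\m w_T=(\m x,\m h)$ and $W_T=(X,H)$, and let $H'$ be the limit of the rows of $\sJ(\m x)$. We show that $W_T$ is close to $\Sigma_Y$ and that $H$ is close to $H'$.

In both types, $\dist(W_T,\Sigma_Y)\le|X|+1$. Also $\|X\|_{L^4}\le C\Lambda$ by Burkholder's inequality. Interpolating with \eqref{near}, we get
\begin{equation}\label{near2}
\|\dist(W_T,\Sigma_Y)\|_{L^2}\le(3\delta)^{1/3}(C\Lambda)^{2/3}\le C\Lambda T^{-1/18}\le\sqrt\eta
\end{equation}
for the choice $T=\lceil C\eta^{-36}\rceil$.

By \eqref{update} and the first block of \eqref{incr}, $\m x=\sum_t[\m z_t^{(\tau)}]_1$. Thus \eqref{amp2} gives
\[
\sJ(\m x)=\sum_t\big[\m\xi_t^{(\tau+1)}+\m z_t^{(\tau-1)}\cS(\cM_t)-\m\nu_t\big]_2 .
\]
In the limit this reads
\[
H'=X_0\bar\cK+\sum_t\big[\Xi_t+Z_t\cS(\cM_t)-\nu_t+E_t\big]_2,\qquad
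E_t=(\Xi_t^{(\tau+1)}-\Xi_t^{(\tau)})-(\Xi_t^{(\tau)}-\Xi_t^{(\tau-1)})\Phi_t\cS(\cM_t).
\]
Comparing with \eqref{incr}, we obtain
\begin{equation}\label{gap}
H-H'=\sum_tU_t[\cB]_{22}+\sum_t[\nu_t]_2-\sum_t[E_t]_2 .
\end{equation}
The second sum has $L^2$ norm $\sqrt{p\eta}$. By Proposition~\ref{dec}(ii) and \eqref{contr},
\[
\|E_t\|_{L^2}\le C\eta^{-5/2}(1-\eta^2/11)^{(\tau-1)/2}.
\]
So the third sum has norm at most $\sqrt\eta$ for $\tau=\lceil C\eta^{-3}\rceil$.

For the first sum we use the trace identity. The $Z_t$ are martingale differences, with covariances $\cM_t^+/T$ by \eqref{ward}, and $X=X_0+\sum_tX_t$. Hence
\[
\Big\|\sum_tU_t[\cB]_{22}\Big\|_{L^2}^2
\overset{(a)}{\le}-\frac9T\sum_t\tr\big([\cM_t]_{22}[\cB]_{22}\big)
\overset{(b)}{=}\frac{9\eta}T\sum_t\tr[\cM_t]_{11}\le9\eta\|X\|_{L^2}^2,
\]
where (a) uses \eqref{bounds} and (b) uses \eqref{trace}. Altogether,
\begin{equation}\label{gap2}
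\|H-H'\|_{L^2}\le C\sqrt\eta\,(1+\|X\|_{L^2}).
\end{equation}
Every point of $\Sigma_y$ satisfies $|x|\le1+|h|/4$, and $\|H'\|_{L^2}\le3\|X\|_{L^2}$ by \eqref{norm}. So \eqref{near2} and \eqref{gap2} give
\[
\|X\|_{L^2}\le3+\tfrac34\|X\|_{L^2}+C\sqrt\eta\,(1+\|X\|_{L^2}).
\]
For $\eta$ below a constant this yields $\|X\|_{L^2}\le C$, and therefore $\|H-H'\|_{L^2}\le C\sqrt\eta$.

Now replace each row of $\m w_T$ by a nearest point of $\Sigma_{y_i}$. By Proposition~\ref{dec}, \eqref{near2} and \eqref{norm}, the new pair satisfies $\|\m h-\sJ(\m x)\|_{\rm F}\le C\sqrt{\eta N}$ w.h.p. With $\eta=\epsilon^{10}/C$, Lemma~\ref{round} gives \eqref{goal}. The number of AMP iterations is $T(\tau+1)\le C\epsilon^{-390}$.

For general labels, draw i.i.d.\ labels $y_i'\sim\pi$ and renumber the nodes so that w.h.p.\ $y_i=y_i'$ for all but $o(N)$ of them. The renumbered matrices have the same law and are independent of the $y_i'$. Run the dynamics with the labels $y_i'$, and use the true labels from the nearest-point step on. We have $\dist(w,\Sigma_y)\le|w|+1$, and the fourth empirical moments of $\m w_T$ stay bounded. By the Cauchy--Schwarz inequality, the exceptional nodes add only $o(\sqrt N)$ to the error. This completes the proof.\hfill$\square$

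\begin{remark}
The dynamics can be given a finite description. Going from the last Borel function in it to the first, replace each by a piecewise linear Lipschitz function with rational coefficients that is close to it in $L^2$ of the limiting law of its arguments. The part already replaced is w.h.p.\ Lipschitz in the Frobenius norm, uniformly in $N$. So $N^{-1/2}\m w_T$ changes by as little as we wish. The cost of finding these functions does not depend on $N$, but we do not claim that it is polynomial in $1/\epsilon$.
\end{remark}

\section{Applications}\label{Sec3}
In each application the given couplings are linear functions of matrices $\m J_a$. The algorithm first draws the $\m J_a$ from their conditional law given the couplings, which takes $O(N^2)$ operations.

\subsection{The Fixed Points of AMP with Non-Separable Functions}
Let $\m X\in\RR^{n\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, with $n/d=\alpha$ fixed. The fixed points of the dynamics of \cite{CLO}, with Onsager matrix $\cQ$, are the solutions of
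\begin{equation}\label{clo}
\m\gamma=\m X\m\omega-f(\m\gamma;\m y),\qquad\m\omega=\m X^\top f(\m\gamma;\m y)-\alpha\,\m\omega\cQ .
\end{equation}

\begin{corollary}
Let the labels be as in Assumption~\ref{ass}. Let each $f(\cdot\,;y):\RR^K\to\RR^K$ be bounded and continuous, and let $\cI+\alpha\cQ$ be invertible. Then for every $\epsilon>0$, and whatever the value of $\rho_{\rm AT}$, one can w.h.p.\ compute in $O(d^2)$ operations a pair $\m\gamma,\m\omega$ that satisfies every row of \eqref{clo} up to an error $\epsilon$.
\end{corollary}
\begin{proof}
Take $N=n+d$, and let $\m X/\sqrt{1+\alpha}$ be the upper right $n\times d$ block of $\m J$. Each node carries $x=(x',x'')\in\RR^{2K}$ and $h=(h',h'')\in\RR^{2K}$, with $\sJ(\m x)=\frac12(\m J\m x'',\m J^\top\m x')$. Let $|f|\le b$ and $\mu=2\sqrt{1+\alpha}$. On the first $n$ nodes and on the last $d$ nodes, respectively, set
\[
F=\big(f(\mu h'/\kappa-bx';y)/b,\ 0\big),\qquad F=\big(0,\ \kappa b\mu\,h''(\cI+\alpha\cQ)^{-1}\big).
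\]
For small $\kappa>0$ these are of types (a) and (b). Apply Theorem~\ref{Th1} with accuracy $\epsilon'$. Put $\gamma=\mu h'/\kappa-bx'$ on the first $n$ nodes and $\omega=x''/\kappa$ on the others. Then $f(\gamma;y)=bx'$, and the unused components of $\m x$ vanish exactly. The two equations in \eqref{clo} hold in each row up to $\mu\epsilon'/\kappa$ and $b\mu\epsilon'$, respectively.
\end{proof}

The labels here are independent of $\m X$. Labels generated by a teacher, which \cite{CLO} allows, are not covered.

\subsection{Random Recurrent Networks}
Consider the network $\dot{\m h}=-\m h+\m A\phi(\m h)$ of \cite{SCS}, with $\m A=\cos\theta\,\m J+\sin\theta\,\m J^\top$. The correlation of $A_{ij}$ and $A_{ji}$ is $\sin2\theta$, which can be any number in $[-1,1]$. Gain and bias are absorbed in $\phi$. Taking $\sJ(\m x)=\m A\m x/2$ and $F(x,h)=\phi(2h)$ in Theorem~\ref{Th1} gives the following.

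\begin{corollary}\label{net}
For every continuous $\phi:\RR\to[-1,1]$, every $\theta$ and every $\epsilon\in(0,1]$, one can w.h.p.\ compute in $C\epsilon^{-c}N^2$ operations a state $\m h$ with $\max_i|h_i-(\m A\phi(\m h))_i|\le\epsilon$.
\end{corollary}

For $\theta=0$ and Lipschitz $\phi$, the order parameter equation and the AT parameter are
\begin{equation}\label{rs}
q=\E[\phi(\sqrt qG)^2],\qquad\rho_{\rm AT}(q)=\E[\phi'(\sqrt qG)^2],\qquad G\sim\mathcal N(0,1).
\end{equation}
Our algorithm multiplies by $\m J^\top$, although the equation $\m x=\phi(\m J\m x)$ does not contain it. Beyond the AT line this is necessary.

\begin{theorem}\label{Th2}
Let $\phi:\RR\to[-1,1]$ be Lipschitz with $\phi(0)\ne0$. Suppose that every solution $q$ of \eqref{rs} has $\rho_{\rm AT}(q)>1$. Then there are $\epsilon_0,c_0>0$ with the following property. If a randomized algorithm accesses $\m J$ only through at most $c_0N$ adaptive products $\m v\mapsto\m J\m v$, then its output satisfies $\|\m x-\phi(\m J\m x)\|_{\rm F}\ge\epsilon_0\sqrt N$ w.h.p.
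\end{theorem}
\begin{proof}
See Appendix~\ref{AppLower}.
\end{proof}

Theorem~\ref{Th2} covers damping, momentum, Anderson acceleration and every other method built on evaluations of the map. A separation between one-sided and two-sided access is known for linear systems \cite{DEM}. An example is $\phi(h)=\tanh(g(h+b))$ with fixed $b\ne0$ and large $g$. As $g\to\infty$, the right side of the equation for $q$ tends to $1$ uniformly on $[0,1]$. So all solutions tend to $1$, and $\rho_{\rm AT}$ grows linearly in $g$. By Corollary~\ref{net}, this network is still solved at a cost independent of $g$.

\subsection{Random Polymatrix Games}
There are $N$ players with $K$ actions each. Against mixed strategies $x^{[j]}$, action $k$ pays player $i$ the amount $\sum_{j\ne i}\sum_lA_{ij}^{kl}x^{[j]}_l$. The pairs $(A_{ij}^{kl},A_{ji}^{lk})$, $i<j$, are independent centered Gaussian vectors with variances $1/N$ and correlation $\varrho\in[-1,1]$. Payoff differences are then of order one. The game is zero-sum for $\varrho=-1$ and a potential game for $\varrho=1$. In between it has neither structure.

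\begin{corollary}
For every $\varrho$ and every $\epsilon\in(0,1]$, one can w.h.p.\ compute in $C\epsilon^{-c}N^2$ operations an $\epsilon$-well-supported Nash equilibrium. That is, every action used by any player pays within $\epsilon$ of that player's best action.
\end{corollary}
\begin{proof}
Off the diagonal, write $\m A^{kl}=\cos\theta\,\m J_{kl}+\sin\theta\,\m J_{lk}^\top$ with $\sin2\theta=\varrho$. The payoff vectors are then the rows of $2K^2\sJ(\m x)$ for suitable $\cC_a,\cC'_a$ with $r=K^2$, up to diagonal terms that are uniformly $o(1)$ w.h.p. Let $F$ be the Euclidean projection of $h/\epsilon'$ onto the probability simplex. Its entries have the form $(h_k/\epsilon'-\lambda)_+$ and are at most one. So they vanish unless $h_k>\max_lh_l-\epsilon'$. Apply Theorem~\ref{Th1} with accuracy $\epsilon'=\epsilon/(7K^2)$. Each action in use is then within $6K^2\epsilon'+o(1)$ of the best one.
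\end{proof}

\section{Conclusion}\label{Sec4}
We have shown that fixed-point equations with Gaussian couplings and bounded continuous non-separable nonlinearities can be solved to any fixed accuracy in linear time, on both sides of the AT line. The criterion of \cite{CLO} still enters, since an unstable nonlinear problem is replaced by a sequence of linear ones that all satisfy it. In particular, the Gaussian ensembles considered here give no hard instances of approximate Brouwer or Nash problems at constant accuracy.

It would be interesting to determine the optimal dependence on $\epsilon$, to allow labels generated by an unknown teacher, and to decide whether exact solutions can be found in polynomial time.

\appendices
\section{Proof of Lemma~\ref{steer}}\label{AppSteer}
We follow a min-max value of $v_t$ backward in time. The smoothing step is Krylov's device \cite{Kry}. The link between partial traces of Hessians and Morse indices is familiar from $p$-convexity \cite{Sha}.

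\subsection{Reduction to a periodic problem}
Let $\chi_R$ be the continuous $4R$-periodic triangular wave that is the identity on $[-R,R]$, applied to each coordinate. Let $v_t^R$ be the value functions of $F(x,\chi_R(h))$. Both $v_T$ and $v_T^R$ lie between $|x|-1$ and $|x|+1$, and they agree when $|h|+|x|+1\le R$. So $|v_T-v_T^R|\le C(1+|w|^2)/R^2$. Each step of the walk raises $\E|w|^2$ by at most $p\Lambda^2/T$, whence
\[
|v_0-v_0^R|(w)\le C(1+|w|^2+p\Lambda^2)/R^2.
\]
By \eqref{coer}, a point $x$ that satisfies the claimed bound for $v_0^R$ lies in a ball independent of $R$. It therefore suffices to prove the lemma for $v_0^R$ with a constant independent of $R$. We drop the superscript and work on $\mathbb M=\RR^K\times\mathbb T^p$, where $\mathbb T^p=\RR^p/4R\mathbb Z^p$.

\subsection{The min-max value}
Homology is singular, with coefficients in $\mathbb Z_2$, so $H_p(\mathbb M)=\mathbb Z_2$. For a continuous $u:\mathbb M\to\RR$ with compact sublevel sets let
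\[
\mathfrak c(u)=\inf\big\{\lambda:\ H_p(\{u\le\lambda\})\to H_p(\mathbb M)\text{ is onto}\big\}.
\]
This is finite, and $|\mathfrak c(u)-\mathfrak c(u')|\le\sup|u-u'|$. We need three further properties.

\emph{(P1) $\min_xu(x,x\cK)\le\mathfrak c(u)$.} The map $(x,h)\mapsto h-x\cK$ is a homotopy equivalence from $\mathbb M$ to $\mathbb T^p$. A set that contains no point $(x,x\cK)$ is sent into $\mathbb T^p\setminus\{0\}$, whose $p$th homology vanishes. So that set does not carry the generator of $H_p(\mathbb M)$.

\emph{(P2) $\mathfrak c(v_T)=0$.} Let $\tilde F$ be smooth on $\mathbb M$ with $|\tilde F-F|\le\iota$. By Sard's theorem there is $\zeta$ with $|\zeta|\le\iota$ that is a regular value of $(w,s)\mapsto x-s\tilde F(w)$, both on $\mathbb M\times[0,1]$ and on its boundary. The preimage of $\zeta$ is a compact cobordism between $\{\zeta\}\times\mathbb T^p$ and $\{x-\tilde F(w)=\zeta\}$. Hence the latter set carries the generator. It lies in the compact set $\{|x-F(w)|\le2\iota\}$, which shrinks to $\Sigma_y$ as $\iota\to0$.

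\emph{(P3) If $u$ is a Morse function, then $\mathfrak c(u)$ is its value at a critical point of index $p$.} Put $\lambda=\mathfrak c(u)$. For small $\iota$, the set $\{u\le\lambda+\iota\}$ is obtained from $\{u\le\lambda-\iota\}$, up to homotopy, by attaching one $j$-cell for each critical point of index $j$ at level $\lambda$ \cite[\S3]{Mil}. If no index equals $p$, the $p$th relative homology vanishes. Then $H_p(\{u\le\lambda-\iota\})\to H_p(\{u\le\lambda+\iota\})$ is onto, contrary to the definition of $\lambda$.

\subsection{One step}
Let $u_t$ be the convolution of $v_t$ with $\mathcal N(0,\sigma^2\cI)$. Since $v_t$ is $1$-Lipschitz and $|v_{t-1}-v_t|\le C\Lambda T^{-1/2}$,
\begin{equation}\label{moll}
|u_t-v_t|\le C\sigma,\qquad\|\nabla^3u_t\|\le C\sigma^{-2},\qquad\|\nabla^2(u_{t-1}-u_t)\|_2\le C\Lambda\sigma^{-2}T^{-1/2}.
\end{equation}
For each fixed $\Pi$, the inequality $v_{t-1}\le q_t(\cdot,\Pi)$ is preserved by convolution. Put $\kappa=\Lambda^3\sigma^{-2}T^{-3/2}$. Taylor's formula gives, for all $w$ and all $\Pi\in\mathbb G$,
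\begin{equation}\label{sub}
u_{t-1}(w)-u_t(w)\le\frac1{2T}\,\E\big[(G\Pi\cL_t)\nabla^2u_t(w)(G\Pi\cL_t)^\top\big]+C\kappa .
\end{equation}

Embed $\mathbb M$ in $\RR^{K+2p}$ by the map $e$ with coordinates $\arctan x_j$, $\cos(\pi h_j/2R)$ and $\sin(\pi h_j/2R)$. It is bounded and has bounded second derivatives. For $s\in[0,1]$ and $a\in\RR^{K+2p}$ let
\[
f_s=(1-s)u_t+su_{t-1}+\langle a,e\rangle .
\]
For each $s$ this is a Morse function for almost every $a$ \cite[Ch.~1, \S7]{GP}. By Fubini's theorem, there are arbitrarily small $a$ for which $f_s$ is Morse for almost every $s$. Fix such an $a$.

The function $s\mapsto\mathfrak c(f_s)$ is Lipschitz. Let $s$ be a point where it is differentiable and $f_s$ is Morse. By \eqref{coer}, $f_s$ has finitely many critical points below the level $\mathfrak c(f_s)+1$. For $s'$ near $s$ they continue as smooth branches $w_j(s')$ of constant index. These branches contain all critical points of $f_{s'}$ at level $\mathfrak c(f_{s'})$. By (P3), there are one branch of index $p$ and a sequence $s'\to s$, $s'\neq s$, along which $\mathfrak c(f_{s'})=f_{s'}(w_j(s'))$. By continuity this holds at $s$ as well. Since $w=w_j(s)$ is critical,
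\[
\frac{d}{ds}\mathfrak c(f_s)=u_{t-1}(w)-u_t(w).
\]
The Hessian $\nabla^2f_s(w)$ is negative definite on a $p$-dimensional subspace $V$. Let $\Pi$ project onto $V\cL_t^{-1}$, so that $G\Pi\cL_t\in V$. By \eqref{moll}, $\nabla^2u_t(w)$ differs from $\nabla^2f_s(w)$ by at most $C\Lambda\sigma^{-2}T^{-1/2}+O(|a|)$. Hence \eqref{sub} bounds the derivative by $C\kappa+O(|a|)$. Integrating over $s$ and letting $a\to0$, we obtain
\[
\mathfrak c(u_{t-1})\le\mathfrak c(u_t)+C\kappa .
\]
We sum over $t$ and use (P1), (P2) and \eqref{moll}:
\[
\min_xv_0(x,x\cK)\le\mathfrak c(v_0)\le C\sigma+C\Lambda^3\sigma^{-2}T^{-1/2}.
\]
The choice $\sigma=\Lambda T^{-1/6}$ completes the proof.

\section{Proof of Lemma~\ref{exist}}\label{AppExist}
We have $|X_0|\le2$, $\|\Pi_t-\cP\|_2\le1$, $[\Pi_t-\cP]_{11}\ge0$ and $[\Pi_t-\cP]_{22}\le0$. So the right sides of \eqref{self} map the set \eqref{set} into itself. By Brouwer's theorem it suffices to show that this map is continuous.

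The matrices $\cD_t,\cL_t,\bar\cK$ are continuous in the order parameters. In type (b), so is $\Pi_t$. In type (a), the Lipschitz property shows by induction that changing the $\cL_t$ to $\cL_t'$ changes all value functions by at most $CT^{-1/2}\sum_t\|\cL_t-\cL_t'\|_2$. Thus the unnormalized densities in Definition~\ref{SE} are jointly continuous in all their arguments. Their integrals are over compact sets, so they are continuous, and they are positive.

The joint density of $(X_0,\Pi_1,G_1,\dots,\Pi_T,G_T)$ given $Y$ is therefore pointwise continuous in the order parameters. By Scheff\'e's lemma the law is continuous in total variation. Finally, $X_0^\top X_0$ and $\Phi_t$ are continuous functions of $X_0$, $\Pi_t$ and the order parameters, all of which range over compact sets. Hence their expectations are continuous.

\section{Proof of Proposition~\ref{dec}}\label{AppDec}
We use Yang's general form of state evolution. Its correction term is written here in the equivalent form without derivatives given in \cite{Yang}.

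\begin{lemma}[{\cite[Theorem~2.10]{Yang}}]\label{master}
Consider a fixed finite list of vectors in $\RR^N$, each of which is
\begin{enumerate}
\item[(i)] a standard Gaussian vector, independent of the matrices and of the other such vectors; or
\item[(ii)] a polynomially bounded Borel function of earlier vectors, applied entry by entry; or
\item[(iii)] a product $\m J_a\m v$ or $\m J_a^\top\m v$ with an earlier vector $\m v$.
\end{enumerate}
Assign a random variable $V$ to each vector $\m v$ as follows. In case (i) take independent standard Gaussians. In case (ii) apply the same function to the earlier variables. To $\m J_a\m v$ assign $\Gamma_a(V)+\dot V$, and to $\m J_a^\top\m v$ assign $\Gamma_a'(V)+\dot V'$.

Here the $2r$ families $\Gamma_a(\cdot),\Gamma_a'(\cdot)$ are centered Gaussian, and independent of each other and of the variables in (i). Each has covariance $\E[\Gamma(V)\Gamma(\tilde V)]=\E[V\tilde V]$. Let $B$ range over the variables of the vectors previously multiplied by $\m J_a^\top$. Then $\dot V$ is the element of their linear span with $\E[\dot VB]=\E[V\Gamma_a'(B)]$ for all $B$. The term $\dot V'$ is defined symmetrically.

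Then the average over $i\in[N]$ of any polynomially bounded Borel function of the $i$th entries converges almost surely to its expectation under these variables.
\end{lemma}

The columns of the matrices in our dynamics form such a list, because the i.i.d.\ labels and the projections are bounded Borel functions of Gaussian variables and earlier entries. Let $Z_t^{(s)}=\Xi_t^{(s)}\Phi_t+Z_0/T$ be the variable of $\m z_t^{(s)}$, where $Z_0=(X_0,0)$. The Gaussian part of $\sH(\m z)$ is
\[
\Gamma(Z)=\sum_a\big(\Gamma_a(Z\cE_a)+\Gamma_a'(Z\cE_a^\top)\big),\qquad\text{with}\quad
\E[\Gamma(Z)^\top\Gamma(\tilde Z)]=\cS\big(\E[Z^\top\tilde Z]\big).
\]
We prove, in the order of the computation, that
\begin{equation}\label{ind}
\Xi_t^{(s+1)}=\Gamma(Z_t^{(s)})+\nu_t
\end{equation}
and that claim (i) holds for the variables constructed so far. Adding a fresh $\Xi_t^{(0)}$ clearly preserves (i).

Suppose both statements hold up to $\Xi_t^{(s)}$. The matrix $\Phi_t$ is a function of the label, the seeds and $\Xi_1^{(\tau)},\dots,\Xi_{t-1}^{(\tau)}$. So it has the law of Definition~\ref{SE}, and $\E\Phi_t=\cM_t$.

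\emph{The Onsager term.} Let $\gamma$ be a scalar variable from one of the Gaussian families. Write it as a linear function of $\Xi_t^{(s)}$ plus an uncorrelated Gaussian remainder. The centered vector $\Xi_t^{(s)}$ is independent of the pair formed by $\Phi_t$ and this remainder. Also $Z_0$ is independent of $\gamma$. Hence
\[
\E[\gamma Z_t^{(s)}]=\E[\gamma\,\Xi_t^{(s)}]\,\cM_t .
\]
For $s=0$ this vanishes, and there is no correction. For $s\ge1$, \eqref{ind} gives
\[
\E\big[\Gamma_a'(B)\,Z_t^{(s)}\cE_a\big]=\E\big[B\,Z_t^{(s-1)}\cE_a^\top\big]\cM_t\cE_a .
\]
The columns of $\m z_t^{(s-1)}\cE_a^\top$ have already been multiplied by $\m J_a^\top$. So the correction to $\m J_a\m z_t^{(s)}\cE_a$ is $Z_t^{(s-1)}\cE_a^\top\cM_t\cE_a$. In the same way, the correction to $\m J_a^\top\m z_t^{(s)}\cE_a^\top$ is $Z_t^{(s-1)}\cE_a\cM_t\cE_a^\top$. Their sum over $a$ is $Z_t^{(s-1)}\cS(\cM_t)$, which \eqref{amp2} subtracts. This proves \eqref{ind}. In particular, $\Xi_t^{(s+1)}$ is jointly Gaussian with the earlier fields and independent of the label and the seeds.

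\emph{The covariances.} Let $t'<t$. The vector $\Xi_t^{(s)}$ is centered and independent of $(\Phi_t,Z_0,Z_{t'}^{(s')})$, and $\Xi_{t'}^{(s')}$ is centered and independent of $(\Phi_{t'},Z_0)$. By \eqref{self} and \eqref{ward},
\[
\E[Z_t^{(s)\top}Z_t^{(s)}]=\frac{\cM_t^+}T+\frac{\diag(\cR,0)}{T^2},\qquad
\E[Z_t^{(s)\top}Z_{t'}^{(s')}]=\frac{\diag(\cR,0)}{T^2}.
\]
Apply $\cS$ and add \eqref{noise}. By \eqref{BD}, the terms of order $T^{-2}$ cancel. Thus $\Xi_t^{(s+1)}$ has covariance $\cD_t/T$ and is uncorrelated with every $\Xi_{t'}^{(s'+1)}$. By \eqref{ind} it is also independent of all initial fields $\Xi_1^{(0)},\dots,\Xi_t^{(0)}$. This closes the induction.

For claim (ii), the independence of $\Xi_t^{(0)}$ and $\Xi_t^{(1)}$ gives the case $s=0$. For $s\ge1$, use \eqref{ind} and $Z_t^{(s)}-Z_t^{(s-1)}=(\Xi_t^{(s)}-\Xi_t^{(s-1)})\Phi_t$, where the two factors are independent. This gives
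\[
\Cov(\Xi_t^{(s+1)}-\Xi_t^{(s)})=\cT_t\big(\Cov(\Xi_t^{(s)}-\Xi_t^{(s-1)})\big).
\]

\section{Proof of Lemma~\ref{round}}\label{AppRound}
We repair a shrinking set of nodes, in the spirit of \cite{KR}. An $m\times m$ submatrix of $\m J_a$ has norm at most $(2\sqrt m+u)/\sqrt N$, except with probability $e^{-u^2/2}$ \cite{DS}. Take $u^2=10m\log(eN/m)$, and a union bound over $m$ and the at most $(eN/m)^{2m}$ submatrices. W.h.p.\ all these squared norms are at most $C(m/N)\log(eN/m)\le C\sqrt{m/N}$. Hence, for all $I,I'\subseteq[N]$ and all $\m v$ supported on the rows in $I$,
\begin{equation}\label{sparse}
\sum_{i\in I'}|\sJ(\m v)^{[i]}|^2\le C\Big(\frac{\max(|I|,|I'|)}N\Big)^{1/2}\|\m v\|_{\rm F}^2 .
\end{equation}

At the start of round $k=1,2,\dots$ let
\[
e_i=|h^{[i]}-\sJ(\m x)^{[i]}|,\qquad I_k=\{i:e_i>\epsilon(1-2^{-k})\},\qquad\beta_k=\frac{16}{\epsilon^2N}\sum_{i\in I_k}e_i^2 .
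\]
If $I_k$ is empty, then \eqref{goal} holds and we stop. Otherwise, simultaneously for all $i\in I_k$, set $h^{[i]}$ to the current $\sJ(\m x)^{[i]}$ and choose $x^{[i]}$ with $(x^{[i]},h^{[i]})\in\Sigma_{y_i}$.

Let $\m v$ be the change in $\m x$. For $i\in I_k$ we have $e_i>\epsilon/2$. Also $|v^{[i]}|\le2$ in type (a) and $|v^{[i]}|\le e_i/4$ in type (b). So $|v^{[i]}|\le4e_i/\epsilon$, and
\[
|I_k|\le\beta_kN,\qquad\|\m v\|_{\rm F}^2\le\beta_kN .
\]
Put $g_i=|\sJ(\m v)^{[i]}|$. After the round, $e_i\le\epsilon(1-2^{-k})+g_i$ for all $i$. For $i\in I_{k+1}$ this forces $g_i>\epsilon2^{-k-1}$, and so $e_i\le2^{k+2}g_i$. Now \eqref{sparse} gives
\[
\beta_{k+1}\le A_k\max(\beta_k,\beta_{k+1})^{1/2}\beta_k,\qquad A_k=C4^k/\epsilon^2\ge256 .
\]
Thus $\beta_{k+1}\le\max(A_k\beta_k^{3/2},A_k^2\beta_k^2)$. If $\beta_k\le A_k^{-4}$, then $\beta_{k+1}\le\beta_k^{5/4}\le A_k^{-5}\le A_{k+1}^{-4}$.

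For large $C_1$ we have $\beta_1\le16\epsilon^8/C_1^2\le A_1^{-4}$. So $\beta_k<1/N$ after $O(\log\log N)$ rounds, and then $I_k$ is empty. Round $k$ costs $CN|I_k|$ arithmetic operations and $C|I_k|$ local ones, and $\sum_k|I_k|\le N$.

\section{Proof of Theorem~\ref{Th2}}\label{AppLower}
For $0\le a\le q$ and independent standard Gaussians $G,G'$, consider the two-time map of \cite{Bolt,CLO},
\[
\psi(a;q)=\E_G\Big[\big(\E_{G'}\phi(\sqrt aG+\sqrt{q-a}\,G')\big)^2\Big].
\]
It is continuous. For $q>0$, the Hermite expansion gives $\psi(a;q)=\sum_jb_j^2(a/q)^j$ with $\sum_jjb_j^2=q\rho_{\rm AT}(q)$. So $\psi$ is nondecreasing in $a$, with left derivative $\rho_{\rm AT}(q)$ at $a=q$.

The solutions of $q=\psi(q;q)$ form a compact subset of $(0,1]$. For each of them, $\rho_{\rm AT}(q)>1$ provides some $a<q$ with $\psi(a;q)<a$. The same $a$ works for nearby $q$. By compactness there is $\iota\in(0,1]$ such that
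\begin{equation}\label{barrier}
0\le q\le4,\quad|q-\psi(q;q)|\le4\iota\quad\Longrightarrow\quad\sqrt{\psi(a;q)}+2\iota\le\sqrt a\ \text{ for some }a<q .
\end{equation}

Condition on the randomness of the algorithm. After one more product and Gram--Schmidt orthogonalization, we may assume that it makes exactly $M=\lfloor c_0N\rfloor+1$ orthogonal queries $\m v_1,\dots,\m v_M$ of norm $\sqrt N$, whose span contains its output. The vector $\m v_{k+1}$ is a function of the answers $\m g_1=\m J\m v_1,\dots,\m g_k=\m J\m v_k$. By Gaussian conditioning, the answers are independent standard Gaussian vectors.

For $\theta\in\RR^M$ write $\m v(\theta)=\sum_j\theta_j\m v_j$, $\m g(\theta)=\sum_j\theta_j\m g_j$, $q_k=\sum_{j\le k}\theta_j^2$ and $q=q_M$. We claim that for small $c_0$, w.h.p.,
\begin{equation}\label{unif}
\big|N^{-1}\|\phi(\m g(\theta))\|_{\rm F}^2-\psi(q;q)\big|\le\iota,\qquad
N^{-1}\m v(\theta')^\top\phi(\m g(\theta))\le\sqrt{\psi(q_k;q)}+\iota
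\end{equation}
for all $|\theta|\le2$, all $0\le k<M$, and all unit vectors $\theta'$ supported on $[k+1]$.

Fix $\theta,\theta',k$. The first bound concerns an average of bounded i.i.d.\ variables. For the second, condition on $\m g_1,\dots,\m g_k$. Then $\m v(\theta')$ is fixed, and $\phi(\m g(\theta))$ has independent bounded entries. Their conditional means are bounded and i.i.d., with second moment $\psi(q_k;q)$. By Hoeffding's inequality and the Cauchy--Schwarz inequality, both bounds hold with $\iota/2$ in place of $\iota$, except with probability $Ce^{-c'N}$, where $c'=c'(\iota)>0$.

W.h.p.\ $\|(\m g_1,\dots,\m g_M)\|_2\le3\sqrt N$. On this event both sides of \eqref{unif} are continuous in $(\theta,\theta')$, with a modulus independent of $N$. So it suffices to check a net of at most $Me^{C'M}$ triples $(\theta,\theta',k)$, where $C'=C'(\iota,\phi)$. For $c_0<c'/(2C')$ a union bound proves the claim.

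Suppose now that \eqref{unif} holds and that the output $\m x=\m v(\theta)$ satisfies $\|\m x-\phi(\m g(\theta))\|_{\rm F}\le\iota\sqrt N$. Then $|\theta|\le2$ and $|q-\psi(q;q)|\le4\iota$. Taking $\theta'$ proportional to the first $k+1$ coordinates of $\theta$ gives
\[
\sqrt{q_{k+1}}\le\sqrt{\psi(q_k;q)}+2\iota .
\]
Let $a<q$ be given by \eqref{barrier}. Starting from $q_0=0$, the monotonicity of $\psi$ yields $q_k\le a$ for all $k$. This contradicts $q_M=q$, and proves the theorem with $\epsilon_0=\iota$.

\end{document}
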